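# Minimax Inference for Gaussian Low-Rank Regression with Unknown Covariance via Spectral Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Debiased confidence intervals in low-rank regression usually rely on an isotropic or Kronecker design covariance. We determine what is lost without this structure when only an upper bound $r\ge2$ on the rank of the $p\times p$ coefficient is known and no signal strength is assumed. The design and noise are Gaussian, the covariance is arbitrary apart from fixed eigenvalue bounds, and $p^{1+\gamma}r\le N\le p^{2-\gamma}$ for a fixed $\gamma>0$. For every unit loading of rank at most $r$, the minimax interval length is of exact order $pr/(N\log r)$, against $N^{-1/2}$ under an unknown Kronecker covariance. Thus the usual remainder bound $pr/N$ of one-step debiasing can be improved by a factor $\log r$, and by no more. The upper bound uses a nonlinear spectral correction. The lower bound hides the sign of the target along a chain of correlated latent matrices. For arbitrary loadings we determine the length up to powers of $\log p$. For Tucker tensors of order $K\ge3$ with $r^{K-1}\le p$ and $N\ge Cpr$, the length for unit loadings of rank at most $r/2$ is of order $N^{-1/2}+pr/N$. The procedures are not claimed to run in polynomial time.

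*Key words and phrases:* Confidence interval; Debiasing; Kronecker covariance; Low-rank regression; Minimax rate; Weak factors

## 1. Introduction

A rank constraint makes regression on matrix- or tensor-valued covariates possible with far fewer observations than coefficients. We observe independent pairs from
$$y_i=\langle Z_i,\Theta^*\rangle+\varepsilon_i,\qquad i=1,\dots,N, \tag{1.1}$$
where $\Theta^*$ has low rank and $Z_i$ has covariance $\Sigma$. The goal is a confidence interval for
$$\Delta_A=\langle A,\Theta^*\rangle,$$
with a given loading $A$. Entries, row averages and averages over rectangular regions all correspond to loadings of rank one.

Ke, Song, Zhao and Wang (2026) identified how $\Sigma$ should enter an efficient interval. Their feasible theory needs a root-$N$ estimate of $\Sigma$ in operator norm, which they obtain from a Kronecker structure. It also needs a known rank and singular values bounded away from zero. In applications the covariance need not be separable, and the rank is chosen from the data, so weak components may be missed. This paper asks how short a valid interval can be when $\Sigma$ has no structure and $r$ is only an upper bound on the rank.

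### 1.1 Related work

Root-$N$ inference under isotropic designs was developed by Carpentier and Kim (2018) and Xia et al. (2022), among others. Cai et al. (2016) choose a debiasing matrix from the design, following Javanmard and Montanari (2014). For $p\times p$ matrices, this approach leaves a remainder bounded by a multiple of $pr/N$. Higher-order corrections are available for smooth functionals (Chang and Kuchibhotla, 2026), but the set of matrices of rank at most $r$ is not smooth where singular values vanish. Zhu (2019) and Chernozhukov et al. (2023) give lower bounds for weak factors in related low-rank models.

The closest lower bound is that of Cai and Guo (2017) for sparse regression; see also Javanmard and Montanari (2018). It shows that the one-step remainder is unavoidable when the sparsity is below the square root of the dimension. The proof needs an undetectable perturbation of the coefficient. A matrix of squared norm much larger than $p/N$ is detectable whatever its rank (Carpentier and Nickl, 2015). Transferring that proof to matrices therefore gives only $p/N$ and leaves a gap of a factor $r$. Dense coefficients are studied by Kong and Valiant (2018), Bradic et al. (2022) and Lu (2026), without a rank constraint.

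We borrow several ideas. The duality between approximation and moment matching comes from Lepski et al. (1999) and Cai and Low (2011). Bias removal by imaginary noise is due to Stefanski (1989), and choosing weights by worst-case risk follows Donoho (1994). Our lower bound uses a gauge transformation (Nishimori, 1981) and second-moment control of posterior overlaps, as in Banks et al. (2018). Its decay argument is in the spirit of information percolation (Polyanskiy and Wu, 2020).

### 1.2 Contributions

All results concern Gaussian designs with eigenvalues bounded above and below, Gaussian noise, and $r\ge2$.

(1) For matrices with $p^{1+\gamma}r\le N\le p^{2-\gamma}$ and unit loadings of rank at most $r$, we prove that the minimax length is of order
$$\frac{pr}{N\log r}.$$
For growing $r$, this improves both the upper bound $pr/N$ and the lower bound $p/N$ supplied by existing methods. The lower bound holds for covariances within any fixed distance of the identity.

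(2) In the same range we determine the minimax length for every loading, up to powers of $\log p$. Up to such factors, dropping the Kronecker assumption lengthens the optimal interval by at least a factor $r$ for every nonzero loading.

(3) For Tucker tensors of order $K\ge3$ with $r^{K-1}\le p$ and $N\ge Cpr$, we show that there is no logarithmic gain for loadings of rank at most $r/2$.

### 1.3 Organization and notation

Section 2 constructs the estimators, Section 3 states the theory, and Section 4 concludes. All proofs are in the Supplementary Material.

Arrays have $K$ modes, each of length $p$. An array has rank at most $r$ if all its mode-wise matricizations do. We write $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms, and
$$\|A\|_{(r)}=\sup\{\langle A,U\rangle:\operatorname{rank}U\le r,\ \|U\|_F\le1\}.$$
For a matrix this is the Euclidean norm of the $r$ largest singular values. For arrays $U,V$, the operator $U\otimes V$ maps $W$ to $\langle V,W\rangle U$. The $L^l$ norm of a random variable is $\|\cdot\|_l$.

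Positive constants $c,C$ depend only on $K$ and on the fixed numbers $\alpha,\kappa,\gamma$ below. Limits are taken as $p\to\infty$, uniformly in $r$, $N$ and $A$.

## 2. Spectral debiasing and inference

### 2.1 General setup and localization

Suppose that $\operatorname{rank}\Theta^*\le r$, that the noise level $\sigma$ is at most $\bar\sigma$, and that $\Sigma$ belongs to
$$\mathcal O=\{\Omega=\Omega^\top:\kappa^{-1}I\preceq\Omega\preceq\kappa I\}.$$
Split the data into three parts $\mathcal D_0,\mathcal D_1,\mathcal D_2$ of size $n=\lfloor N/3\rfloor$. Let $\boldsymbol y_l$ be the response vector of $\mathcal D_l$, and put
$$\mathcal Z_lU=(\langle Z_i,U\rangle)_{i\in\mathcal D_l},\qquad \widehat\Sigma_l=\mathcal Z_l^*\mathcal Z_l/n,\qquad \tau=\sqrt{p/n},\qquad \delta=\sqrt{pr/n}.$$

Let $\widehat\Theta$ be the least squares estimator of rank at most $r$ on $\mathcal D_0$, and let $\widehat\sigma^2$ be its mean squared residual. Set $\tilde\sigma=\widehat\sigma/(1+C_0\delta)$. For $l=1,2$, the standardized residuals are
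$$z_l=\frac{\boldsymbol y_l-\mathcal Z_l\widehat\Theta}{\tilde\sigma}=\mathcal Z_lD+\varsigma\epsilon_l,\qquad D=\frac{\Theta^*-\widehat\Theta}{\tilde\sigma},\qquad \varsigma=\frac{\sigma}{\tilde\sigma}, \tag{2.1}$$
with $\epsilon_l\sim N(0,I_n)$. For suitable $C_0,C_1$, Lemma 1 shows that with high probability $(D,\varsigma)$ lies in
$$\mathcal U=\{(D,\varsigma):\operatorname{rank}D\le2r,\ \|D\|_F\le C_1\delta,\ 1\le\varsigma\le1+C_1\delta\}.$$
It remains to estimate $\langle A,D\rangle$.

### 2.2 One-step debiasing: oracle and feasible weights

For $\Omega\in\mathcal O$, define $\widetilde D_\Omega=\Omega\mathcal Z_1^*z_1/n$ and $R_\Omega=\widehat\Sigma_1\Omega A-A$. Then
$$\langle A,\widetilde D_\Omega-D\rangle=\underbrace{\frac\varsigma n\langle\mathcal Z_1\Omega A,\epsilon_1\rangle}_{\text{Stochastic error}}+\underbrace{\langle R_\Omega,D\rangle}_{\text{Remainder term}}. \tag{2.2}$$
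The oracle choice is $\Omega=\Sigma^{-1}$. Let $\mathbb S$ be the set of unit-norm arrays of rank at most $2r$. A feasible choice minimizes over $\mathcal O$ the quantity
$$\delta^{-1}\sup_{U,V\in\mathbb S}|\langle U,(\Omega\widehat\Sigma_1-I)V\rangle|+n^{-1}\sup_{U\in\mathbb S}\|\mathcal Z_1\Omega U\|^2. \tag{2.3}$$
The minimizer need not be close to $\Sigma^{-1}$. It depends only on the design and does at least as well as the oracle in (2.3). For $A\in\mathbb S$, its remainder is at most of order $\delta^2=r\tau^2$.

### 2.3 Spectral correction for matrix regression

Let $K=2$. The remainder can reach $r\tau^2$ because $D$ may have $r$ singular values at the noise level $\tau$. We estimate the contribution of all singular values above the lower threshold
$$h=\tau/(c_0\log r),$$
where $c_0$ is a small constant.

Let $J=\lceil2/\gamma\rceil$. Solve the Vandermonde system $\sum_{j=1}^Jd_jj^{2l+1}=1\{l=0\}$ for $0\le l<J$, and put
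$$\varphi(x)=h\sum_{j=1}^Jd_j\sin(jx/h),\qquad g(x)=x-\varphi(x).$$
For real $x$, Taylor's theorem gives
$$|\varphi(x)|\le Ch,\qquad |g(x)|\le C|x|^{2J+1}/h^{2J}. \tag{2.4}$$
An odd entire function $f(x)=\sum_lf_lx^{2l+1}$ acts on complex matrices by $f(Y)=\sum_lf_lY(Y^\top Y)^l$, without conjugation. On real matrices it acts on the singular values.

With an auxiliary vector $\xi\sim N(0,I_n)$, define
$$T_\Omega=\langle A,\widetilde D_\Omega\rangle-\Big\langle R_\Omega,\ \mathbb E_\xi\operatorname{Re}g\big(\Omega\mathcal Z_2^*(z_2+\mathrm i\xi)/n\big)\Big\rangle. \tag{2.5}$$
Its worst-case conditional risk under (2.1) is
$$\varrho(\Omega)=\sup_{(D,\varsigma)\in\mathcal U}\mathbb E_{D,\varsigma}\big[(T_\Omega-\langle A,D\rangle)^2\mid\mathcal Z_1,\mathcal Z_2\big]. \tag{2.6}$$
This is a known function of the designs and is continuous in $\Omega$. It therefore has a measurable minimizer on $\mathcal O$.

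**Algorithm 1** (Feasible spectrally debiased interval)

*Input:* The data, $A$, $r$, $\bar\sigma$, $\kappa$, $\gamma$ and $\alpha$.

1. Compute $\widehat\Theta$ and $\tilde\sigma$ from $\mathcal D_0$, and form $z_1,z_2$.
2. Choose $\widehat\Omega\in\arg\min_{\mathcal O}\varrho$.
3. Set $\widehat\Delta_A=\langle A,\widehat\Theta\rangle+\tilde\sigma T_{\widehat\Omega}$.

*Output:* $\widehat\Delta_A\pm C\bar\sigma\|A\|_F\,pr/(N\log r)$.

## 3. Theoretical analysis

### 3.1 Minimax theory for matrix regression

**Assumption 1** (Noise). The errors are i.i.d. $N(0,\sigma^2)$ and independent of the design, with unknown $\sigma\in(0,\bar\sigma]$.

**Assumption 2** (Design). The $Z_i$ are i.i.d. $N(0,\Sigma)$, with unknown $\Sigma\in\mathcal O$ and fixed $\kappa>1$.

**Assumption 3** (Rank). The rank of $\Theta^*$ is at most $r$, where $2\le r\le p$.

**Assumption 4** (Sample size). $K=2$ and $p^{1+\gamma}r\le N\le p^{2-\gamma}$ for a fixed $\gamma\in(0,1/2)$.

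Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. Let $\mathcal P_\otimes$ be the subclass in which $\Sigma$ is a Kronecker product of unknown mode-wise covariances. For fixed $\alpha\in(0,1/2)$, define
$$\mathcal L(A;\mathcal P)=\inf\Big\{\sup_{P\in\mathcal P}\mathbb E_P\operatorname{length}(\mathrm{CI}):\ \inf_{P\in\mathcal P}P(\Delta_A\in\mathrm{CI})\ge1-\alpha\Big\}.$$
Every result below holds for all $p$ larger than a constant.

**Theorem 1** (Minimax length under unknown covariance). *Under Assumptions 1–4, for every matrix $A$,*
$$c\,\bar\sigma\|A\|_{(r)}\frac{pr}{N\log r}\ \le\ \mathcal L(A;\mathcal P)\ \le\ C\,\bar\sigma\|A\|_F\frac{pr}{N\log r}.$$
*Algorithm 1 attains the upper bound. In particular, if $\operatorname{rank}A\le r$, then*
$$\mathcal L(A;\mathcal P)\asymp\bar\sigma\|A\|_F\,\frac{pr}{N\log r}.$$

**Remark 1.** The lower bound links the direction $V_0$ of the loading to a chain of hidden matrices $V_1,\dots,V_m$ of rank about $N/p$. Neighbours in the chain have constant correlation. There is a coefficient on the chain for which $\Delta_A\ne0$, although the response is correlated only with $V_m$. The sign of $\Delta_A$ is then a product of signs along the chain, which the data cannot determine.

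This coefficient has too large a rank. We replace it by a random selection of its singular pairs, with amplitudes whose odd central moments vanish up to order $\log r$. That replacement costs the factor $\log r$.

**Remark 2.** Adding a fixed matrix to $\Theta^*$ is an invertible transformation of the data, and the coefficients in our lower bound have norm $o(\bar\sigma)$. For $r\ge4$, the bound therefore holds in a shrinking neighbourhood of any matrix of rank at most $r/2$, however strong its signal. This does not conflict with Ke et al. (2026), whose assumptions exclude both weak components and unstructured covariances.

The two bounds of Theorem 1 differ when $A$ is spread over many singular directions. The next result covers such loadings.

**Theorem 2** (Arbitrary loadings). *Under Assumptions 1–4, let*
$$\mathcal R(A)=\bar\sigma r\Big(\frac{\|A\|_F}{\sqrt N}+\frac{p\|A\|_{(r)}}{N}\Big).$$
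*For every matrix $A$,*
$$c(\log p)^{-3/2}\,\mathcal R(A)\le\mathcal L(A;\mathcal P)\le C(\log p)\,\mathcal R(A).$$

**Comparison with the Kronecker benchmark.** The next bound follows from the Euclidean one-step estimator and the covariance estimator of Ke et al. (2026).

**Proposition 1.** *Under Assumptions 1–3, if $r^{K-1}\le p$ and $N\ge Cpr$, then*
$$c\bar\sigma\|A\|_{(r)}/\sqrt N\le\mathcal L(A;\mathcal P_\otimes)\le C\bar\sigma\|A\|_F/\sqrt N.$$

Combining these results gives the value of the Kronecker assumption.

**Corollary 1.** *Under Assumptions 1–4, the ratio $\mathcal L(A;\mathcal P)/\mathcal L(A;\mathcal P_\otimes)$ is at least $cr/(\log p)^{3/2}$ for every $A\ne0$. If also $\operatorname{rank}A\le r$, it is of exact order $pr/(\sqrt N\log r)$.*

### 3.2 Tucker tensor regression

**Theorem 3** (Tensors of order at least three). *Suppose that Assumptions 1–3 hold, $K\ge3$, $r^{K-1}\le p$ and $N\ge Cpr$. For every $A$ of rank at most $r/2$,*
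$$\mathcal L(A;\mathcal P)\asymp\bar\sigma\|A\|_F\Big(\frac1{\sqrt N}+\frac{pr}N\Big).$$
*The one-step estimator with the weights (2.3) attains this order.*

**Remark 3.** In this range a tensor of squared norm $c\bar\sigma^2pr/N$ can be undetectable, so the method of Cai and Guo (2017) suffices. For matrices of growing rank it cannot be undetectable, and Theorem 1 requires different arguments.

## 4. Conclusion

Under Assumptions 1–4, an unstructured covariance changes the optimal length for unit loadings of rank at most $r$ from $\bar\sigma N^{-1/2}$ to $\bar\sigma pr/(N\log r)$. Three questions remain open here. We have not determined the sharp rate when $N/(pr)$ or $p^2/N$ is subpolynomial in $p$. Theorem 2 leaves logarithmic factors for dense loadings. Finally, we do not know whether the gain of $\log r$ is attainable in polynomial time.

## Supplementary Material

### S1. Localization and the one-step upper bounds

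**Lemma 1.** *Under Assumptions 1–3, suppose that $r^{K-1}\le p$ and $N\ge Cpr$. With probability at least $1-Ce^{-p}$, we have $(D,\varsigma)\in\mathcal U$ and*
$$\sup_{U,V\in\mathbb S}|\langle\Omega U,(\widehat\Sigma_l-\Sigma)\Omega'V\rangle|\le C\delta\quad\text{for }\Omega,\Omega'\in\{I,\Sigma^{-1}\},\ l=0,1,2. \tag{S.1}$$

*Proof.* For $0<u<1$, the set $\mathbb S$ has a $u$-net of size $(C/u)^{Cpr}$ (Candès and Plan, 2011; Rauhut et al., 2017). A difference of two of its elements is a sum of at most $2^K$ orthogonal arrays of rank at most $2r$. Thus, for a small constant $u$, the supremum of a linear or bilinear form on $\mathbb S$ is at most twice its maximum modulus on the net. Bernstein's inequality gives (S.1).

Put $U=\widehat\Theta-\Theta^*$, and let $\varepsilon$ be the noise vector of $\mathcal D_0$. The least squares property, (S.1) and the same net give
$$cn\|U\|_F^2\le\|\mathcal Z_0U\|^2\le2\langle\varepsilon,\mathcal Z_0U\rangle\le C\sigma\sqrt{npr}\,\|U\|_F.$$
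Hence $\|U\|_F\le C\sigma\delta$. Since $|\sqrt n\widehat\sigma-\|\varepsilon\||\le\|\mathcal Z_0U\|$, also $|\widehat\sigma/\sigma-1|\le C_0\delta$. ∎

On this event $\tilde\sigma\le\bar\sigma$. By Markov's inequality, each upper bound on $\mathcal L$ now follows from a bound on the conditional mean absolute error for $\langle A,D\rangle$, valid outside an event of probability $o(1)$.

*Proof of the upper bounds in Theorems 2 and 3.* By (S.1), the minimum in (2.3) is at most $C$. For its minimizer, conditionally on $\mathcal D_0$ and the designs,
$$\widetilde D_\Omega-D=B+G,\qquad\|B\|_{(2r)}\le C\delta^2,$$
where $G$ is centered Gaussian and $\operatorname{Var}\langle U,G\rangle\le C/n$ for $U\in\mathbb S$. This proves the upper bound in Theorem 3.

For Theorem 2, rotate so that $A$ is diagonal with decreasing nonnegative entries. Let $p_l=\min(2^lr,p)$ and $p_{-1}=0$. Let $A_l$ retain the diagonal entries with indices in $(p_{l-1},p_l]$. Then
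$$\|A_l\|_{(4r)}\le2\|A\|_{(r)},\qquad \|A_l\|_{(4r)}\sqrt{p_l}\le C\sqrt r\|A\|_F.$$

Estimate the leading $p_l\times p_l$ block of $D$ by the best rank-$2r$ approximation to that block of $\widetilde D_\Omega$. The error has rank at most $4r$. Its Frobenius norm is at most twice the $\|\cdot\|_{(4r)}$ norm of the block of $B+G$. By a net of rank-one matrices, the latter has mean at most $C(\delta^2+\sqrt{rp_l/n})$.

Thus $\langle A_l,D\rangle$ is estimated with mean error at most $C\mathcal R(A)/\bar\sigma$. There are at most $C\log p$ nonzero $A_l$. ∎

*Proof of Proposition 1.* On $\mathcal D_0$, form the mode-wise Gram matrices $n^{-1}\sum_i\operatorname{Mat}_j(Z_i)\operatorname{Mat}_j(Z_i)^\top$. Each quadratic form of such a matrix is a weighted chi-square variable with $np^{K-1}$ comparable weights. Bernstein's inequality and a net give relative operator-norm error at most $Cn^{-1/2}$, with probability $1-o(1)$.

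Take the Kronecker product of these matrices and divide by the $(K-1)$th power of their common trace. The inverse $\Omega$ of the result satisfies $\|\Omega\Sigma-I\|\le Cn^{-1/2}$. Given $\mathcal D_0$, the statistic $\langle A,\widetilde D_\Omega\rangle$ has mean $\langle A,\Omega\Sigma D\rangle$ and variance at most $C\|A\|_F^2/n$. This gives the upper bound.

For the lower bound, take $\Sigma=I$ and $\sigma=\bar\sigma$. Compare $\Theta^*=0$ with $c\bar\sigma N^{-1/2}U$, where $U$ attains $\|A\|_{(r)}$. The Kullback–Leibler divergence is $c^2/2$, so the two-point argument applies. ∎

### S2. The upper bound in Theorem 1

Assume $\|A\|_F=1$. Since $\varrho(\widehat\Omega)\le\varrho(\Sigma^{-1})$, it suffices to show that
$$\varrho(\Sigma^{-1})\le C\tau^4r^2/\log^2r$$
with probability $1-o(1)$.

Fix $\mathcal Z_2$ satisfying (S.1) and $\|\mathcal Z_2\|\le Cp$. The latter holds with probability $1-o(1)$ because $n\le p^2$. Write $R=R_{\Sigma^{-1}}$ and
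$$G_1=\Sigma^{-1}\mathcal Z_2^*\epsilon_2/n,\qquad G_2=\Sigma^{-1}\mathcal Z_2^*\xi/n,$$
$$Y=\Sigma^{-1}\widehat\Sigma_2D+\varsigma G_1+\mathrm iG_2,\qquad F=\operatorname{Re}g(Y)-g(D).$$
By (2.2) and (2.5),
$$T_{\Sigma^{-1}}-\langle A,D\rangle=\frac\varsigma n\langle\mathcal Z_1\Sigma^{-1}A,\epsilon_1\rangle+\langle R,\varphi(D)\rangle-\mathbb E_\xi\langle R,F\rangle. \tag{S.2}$$

**Step 1: the covariance of $F$.** The matrix $\sin Y$ is the upper right block of $\sin\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$. For real symmetric $H_1,H_2$, the Lie product formula gives $\|e^{\pm\mathrm i(H_1+\mathrm iH_2)}\|\le e^{\|H_2\|}$. With Duhamel's formula, this yields
$$\|\varphi(Y)\|\le Che^{J\|\operatorname{Im}Y\|/h},\qquad \|\mathrm dg(Y)[U]\|_F\le Ce^{J\|\operatorname{Im}Y\|/h}\|U\|_F \tag{S.3}$$
for all complex $Y,U$. In particular, $g$ is Lipschitz in Frobenius norm on real matrices.

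By (S.1), $\|G_2\|$ is a $Cn^{-1/2}$-Lipschitz function of $\xi$ with mean at most $C\tau$. Gaussian concentration gives $\mathbb Ee^{2J\|G_2\|/h}\le r$ when $c_0$ is small. The first bound in (S.3) controls the trace of the covariance of $F$. The second controls its operator norm through the Gaussian Poincaré inequality, since $\|\mathcal Z_2\|/n\le C\tau^2$. We obtain
$$\operatorname{tr}\operatorname{Cov}(F)\le Crp\tau^2,\qquad\|\operatorname{Cov}(F)\|\le Cr\tau^4. \tag{S.4}$$

**Step 2: the mean of $F$.** In law, $\varsigma\epsilon_2=\sqrt{\varsigma^2-1}\,\epsilon'+\epsilon''$ with independent standard Gaussian vectors. The law of $\epsilon''+\mathrm i\xi$ is invariant under multiplication by unit complex numbers. Since $g$ is entire, the mean value property gives
$$\mathbb Eg(Y)=\mathbb Eg(D+W),\qquad W=(\Sigma^{-1}\widehat\Sigma_2-I)D+\sqrt{\varsigma^2-1}\,G_1.$$
Put $w=\|W\|_{(r)}/\sqrt r$. By (S.1), $w\le C\sqrt\delta(\tau+\|G_1\|)$.

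Write $D+W=H_1+H_2$, where $H_1$ is its best rank-$3r$ approximation. Weyl's inequality gives $\|H_2\|\le w$. The matrix $H_1-D=W-H_2$ has rank at most $5r$, so $\|H_1-D\|_F\le2\sqrt{5r}\,w$. Since $g(D+W)=g(H_1)+g(H_2)$, (2.4) and (S.3) imply
$$\|g(D+W)-g(D)\|_F\le C\sqrt r\,w+C\sqrt p\,w(w/h)^{2J}.$$
Assumption 4 gives $\delta\le Cp^{-\gamma/2}$, so $\sqrt p(\delta\log^2r)^J\to0$. Therefore
$$\|\mathbb EF\|_F^2\le Cr\tau^2\delta. \tag{S.5}$$

**Step 3: uniformity over $\mathcal U$.** Condition on $x_i=\langle Z_i,\Sigma^{-1}A\rangle$ for $i\in\mathcal D_1$. Gaussian regression on these variables gives $R=\zeta A+R_0$, where
$$\zeta=\frac{\sum_ix_i^2}{n\langle A,\Sigma^{-1}A\rangle}-1$$
and $R_0$ is centered Gaussian. With probability $1-o(1)$, we have $|\zeta|\le C\tau$, $\operatorname{Cov}(R_0)\preceq(C/n)I$ and $\|R\|\le C\tau$.

For a positive semidefinite operator $\Psi$, Lemma 1 of Laurent and Massart (2000) gives
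$$\langle R_0,\Psi R_0\rangle\le Cn^{-1}(\operatorname{tr}\Psi+x\|\Psi\|)$$
with probability at least $1-e^{-x}$. Apply this to $\Psi=\mathbb E(F\otimes F)$, which does not depend on $\mathcal Z_1$. Take $x=Cpr\log p$ and a union bound over a $p^{-C}$-net of $\mathcal U$. The contribution $\zeta^2\|\Psi\|$ of $\zeta A$ is of smaller order.

By (S.3), $F$ is Lipschitz in $(D,\varsigma)$, in $L^2$, with a constant polynomial in $p$. The bound therefore extends from a fine enough net to $\mathcal U$. By (S.4) and (S.5),
$$\sup_{\mathcal U}\mathbb E\langle R,F\rangle^2\le\frac Cn\big\{rp\tau^2+pr\log p\,(r\tau^4+r\tau^2\delta)\big\}\le C\tau^4(r+r^2\delta\log p)\le\frac{C\tau^4r^2}{\log^2r}.$$

The first term of (S.2) has conditional variance at most $C/n\le C\tau^4$. The second is at most $2r\|R\|\|\varphi(D)\|\le Cr\tau h$ in modulus. This proves the upper bound. ∎

### S3. Tools for the lower bounds

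By scaling, take $\bar\sigma=1$. Suppose that two priors have mixture laws within total variation $\alpha_0$. Suppose also that each gives mass at least $1-\alpha_0$ to members of $\mathcal P$, with $\Delta_A\le-d$ under the first and $\Delta_A\ge0$ under the second. After conditioning the priors on these events, a valid interval meets both half-lines with probability at least $1-2\alpha-3\alpha_0$. Hence
$$\mathcal L(A;\mathcal P)\ge(1-2\alpha-3\alpha_0)d. \tag{S.6}$$

We parametrize the model by a covariance $\Gamma$ and an array $\Theta_0$. Put $B=\Gamma\Theta_0$, and draw $y\sim N(0,1)$ and $Z\mid y\sim N(yB,\Gamma)$. This is model (1.1) with
$$\Sigma=\Gamma+B\otimes B,\qquad\sigma^2=(1+\langle\Theta_0,B\rangle)^{-1},\qquad\Theta^*=\sigma^2\Theta_0. \tag{S.7}$$
It belongs to $\mathcal P$, with $\sigma^2\ge1/2$, if $\operatorname{rank}\Theta_0\le r$ and both $\|\Gamma-I\|$ and $\|\Theta_0\|_F$ are small enough. From now on $G$ denotes a standard Gaussian array, independent at each occurrence.

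**Lemma 2** (Enlarged experiment). *Let $\Gamma=I+\sum_{e=0}^{m-1}E_e$ with symmetric $E_e$ and $\|E_e\|\le1/(4m)$. Up to total variation $o(1)$, the data can be generated by a fixed randomization from the following independent observations:*

*(a) the shift channel $Y=2\sqrt NB+G$;*

*(b) for each $e$, a covariance channel of $N$ draws from $N(0,I+2mE_e)$.*

*Proof.* Draw $y\sim N(0,I_N)$, so that $\|y\|^2\le2N$ with probability $1-o(1)$. To the arrays $y_iY/(2\sqrt N)$, add Gaussian noise that is independent across entries and has covariance $I_N/2-yy^\top/(4N)$ across observations. The results are independent $N(y_iB,I/2)$ arrays. Now add to the $i$th of them $(2m)^{-1/2}$ times the sum of the $i$th draws in (b). ∎

We also use a splitting device. A channel $x(B_1+\dots+B_j)+G$ is a function of the $j$ independent channels $x\sqrt jB_i+G$.

For laws $P_\omega\ll P_0$, define the kernel $\mathsf K(\omega,\omega')=\int\mathrm dP_\omega\,\mathrm dP_{\omega'}/\mathrm dP_0$. Kernels multiply over independent channels. Relative to standard Gaussian noise, the channel $xB+G$ and a sample of size $N$ from $N(0,I+U\otimes V+V\otimes U)$ have the respective kernels
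$$\exp(x^2\langle B,B'\rangle)\qquad\text{and}\qquad(1-\langle U,U'\rangle\langle V,V'\rangle)^{-N}. \tag{S.8}$$
The second formula assumes $U,U'\perp V,V'$. It follows from the one-observation kernel $\det(I-EE')^{-1/2}$ for covariances $I+E$ and $I+E'$.

A *replica* of $\omega$ is an independent draw $\omega'$ from its posterior. Given the data, $\omega$ and $\omega'$ are i.i.d.

**Lemma 3.** *If $\omega\sim\pi$ and $\omega'$ is a replica, then for $f\ge0$,*
$$\mathbb Ef(\omega,\omega')\le\big(\mathbb E_{\pi\otimes\pi}f^2\mathsf K\big)^{1/2}.$$

*Proof.* Let $\Lambda$ be the likelihood ratio of the mixture to $P_0$, and let $[\,\cdot\,]$ denote the average over two posterior draws. Then $\mathbb Ef=\mathbb E_0\Lambda[f]\le(\mathbb E_0\Lambda^2[f^2])^{1/2}$. By Fubini's theorem this is the stated bound. ∎

**Lemma 4.** *Let $k\ge1$ be an integer.*

*(a) For $|w|\le1/2$, there is a random variable $\eta\in[-1,1]$ with $P(\eta\ne-w)\le2k|w|$ and $\mathbb E\eta^l=0$ for all odd $l\le k$.*

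*(b) There is a positive measure $\mu$ on $[-1,1]$ of mass at most $k$ with $\int\zeta^l\,\mathrm d\mu=1\{l=1\}$ for all odd $l\le k$.*

*Proof.* Let $f$ be an odd polynomial of degree at most $k$, bounded by one on $[-1,1]$. Bernstein's inequality $|f'(x)|\le k/\sqrt{1-x^2}$ gives $|f(w)|\le2k|w|$ and $|f'(0)|\le k$.

By the Hahn–Banach and Riesz theorems, these two functionals are represented by signed measures with total variations at most $2k|w|$ and $k$. Since $f$ is odd, reflecting the negative parts gives positive representing measures $\mu_w$ and $\mu$. For (a), normalize $\delta_{-w}+\mu_w$ to a probability measure. ∎

### S4. The hidden chain

Throughout this section Assumption 4 holds. Put
$$m_0=\lceil4/\gamma\rceil,\quad m=2m_0,\quad q=\lfloor p/(m+1)\rfloor,\quad M=\lceil N/p\rceil,\quad k=\lceil\log_2r\rceil,\quad w=\frac{c_1r}{kM}.$$
The constants $t,c_1\in(0,1)$ are chosen small after $m$ is fixed. Let $0<\lambda\le t\sqrt{p/N}$. Note that $r/M\le p^{-\gamma}$ and, for large $p$, $M\le q/2$.

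For $e=1,\dots,m$, *block $e$* consists of rows $1,\dots,q$ and columns $eq+1,\dots,(e+1)q$. In each block draw two independent uniform orthonormal $M$-frames $(u_{ej})$ and $(v_{ej})$. Set
$$S_{ej}=u_{ej}v_{ej}^\top,\qquad V_e=M^{-1/2}\sum_{j=1}^MS_{ej}.$$
Let $V_0$ be a fixed diagonal matrix of unit Frobenius norm. The matrices $V_0,\dots,V_m$ are orthonormal. Define
$$\Gamma=I+\sum_{e=0}^{m-1}E_e,\qquad E_e=t(V_e\otimes V_{e+1}+V_{e+1}\otimes V_e),$$
so that $\|\Gamma-I\|\le2t$.

Choose $w_1>0$ and $w_2,\dots,w_m$ such that $\max_e|w_e|=w$ and
$$(1-t^2)w_1+tw_2=0,\qquad tw_{e-1}+w_e+tw_{e+1}=0\quad(1<e<m). \tag{S.9}$$
Then $w_1/w$ is a positive constant depending only on $t$ and $m$. Draw independent $\eta_{ej}$ from Lemma 4(a) with parameter $w_e$. They satisfy $\mathbb E|\eta_{ej}|\le3kw$. Put
$$H=\lambda\sum_{e,j}(w_e+\eta_{ej})S_{ej},\qquad\beta=t\langle V_1,H\rangle.$$
Direct calculation gives $\Gamma(H-\beta V_0)=\Gamma_*H$, where
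$$\Gamma_*H=H-t^2\langle V_1,H\rangle V_1+t\sum_{e=1}^{m-1}\big(\langle V_e,H\rangle V_{e+1}+\langle V_{e+1},H\rangle V_e\big). \tag{S.10}$$

**Proposition 2.** *Let $b_0$ be a fixed number with $Nb_0^2\le p^{1-\gamma/2}$. For $t$ small enough in terms of $m$, the mixture laws of the enlarged experiment with*
$$B_\pm=\pm\Gamma_*H+tb_0V_1$$
*are within total variation $2mc_1+o(1)$, uniformly in $b_0$, $\lambda$ and $V_0$.*

*Proof.* **Step 1: symmetrizing the amplitudes.** Let $\chi_{ej}$ be independent random signs. We replace the $\eta_{ej}$ by $\chi_{ej}\eta_{ej}$ one at a time. Consider one replacement under $B_+$; the case of $B_-$ is the same.

Write $\eta=\eta_{ej}$ and $B_+=B^\circ+\lambda\eta X$, where $X=\Gamma_*S_{ej}$ and $B^\circ$ does not involve $\eta$. Split the shift channel into $\sqrt{8N}B^\circ+G$ and $\sqrt{8N}\lambda\eta X+G$. Let $\mathcal F$ be generated by the first of these and the covariance channels. We claim that replicas given $\mathcal F$ satisfy
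$$\mathbb E|\langle X,X'\rangle|^l\le l!\,(C/q)^l,\qquad l\ge1, \tag{S.11}$$
with an absolute constant $C$.

Fix any one of the matrices $S_a=u_av_a^\top$, where $a$ denotes a pair of indices. Reveal all other frame vectors and all amplitudes in $B^\circ$. Before the channels are observed, $u_a$ and $v_a$ are then independent and uniform on the unit spheres of subspaces of dimension at least $q/2$. Such vectors are sub-Gaussian with variance proxy $2/q$. Hence two independent copies satisfy
$$\mathbb Ee^{x\langle S_a,S_a'\rangle}\le(1-4x^2/q^2)^{-1/2}\quad(|x|<q/2),\qquad\mathbb Ee^{q|\langle S_a,S_a'\rangle|/4}\le3. \tag{S.12}$$

By (S.10), $S_a$ enters $B^\circ$ with a known coefficient of modulus at most $5t\sqrt{p/N}$. It also enters at most two covariance channels, through terms $2mtM^{-1/2}(S_a\otimes V+V\otimes S_a)$ with $V$ known. Take as reference law the one with $S_a$ deleted. Whitening by its covariance fixes $S_a$ and sends $V$ to an array of squared norm at most 2, orthogonal to every possible $S_a$. By (S.8) and $N/M\le p$,
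$$\mathsf K\le\exp(Cm^2t^2p|\langle S_a,S_a'\rangle|)\le\exp(q|\langle S_a,S_a'\rangle|/8).$$
Lemma 3 and (S.12) give $\mathbb Ee^{q|\langle S_a,S_a'\rangle|/16}\le2$ for replicas given this enlarged information.

Now take replicas given $\mathcal F$ alone. For even $l$ and any $a,b$,
$$\mathbb E\langle S_a,S_b'\rangle^l=\mathbb E\big\langle\mathbb E[S_a^{\otimes l}\mid\mathcal F],\mathbb E[S_b^{\otimes l}\mid\mathcal F]\big\rangle\le\max_a\mathbb E\big\|\mathbb E[S_a^{\otimes l}\mid\mathcal F]\big\|_F^2\le2\,l!\,(16/q)^l.$$
The last step uses Jensen's inequality: revealing more information increases the mean squared norm of a conditional expectation. The matrix $X$ is a combination of the $S_a$ with deterministic coefficients of total modulus at most 2. Minkowski's inequality gives (S.11) for even $l$, and hence for all $l$.

The variable $\eta$ is independent of $(X,\mathcal F)$. Given $\mathcal F$, consider the likelihood ratios of the second channel before and after the replacement. By (S.8), their squared $L^2$ distance has mean
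$$\sum_{l>k,\ l\text{ odd}}(\mathbb E\eta^l)^2\,\frac{(8N\lambda^2)^l}{l!}\,\mathbb E\langle X,X'\rangle^l\le9k^2w^2\sum_{l>k}4^{-l}$$
for small $t$. One replacement thus costs at most $kw2^{-k}$ in total variation. All $mM$ replacements cost at most $mc_1$ for each sign.

**Step 2: moving the sign to the middle of the chain.** Put
$$\widetilde H=\lambda\sum_{e,j}\chi_{ej}\eta_{ej}S_{ej},\qquad b_e=\langle V_e,\widetilde H\rangle=\lambda M^{-1/2}\sum_j\chi_{ej}\eta_{ej}.$$
By (S.9), (S.10) and the symmetry of the signs, we may now take
$$B_\pm=\widetilde H+t(b_0-tb_1)V_1+\sum_{e=1}^{m-1}t(b_eV_{e+1}+b_{e+1}V_e)\pm\rho V_m, \tag{S.13}$$
where $\rho=\lambda\sqrt M(w_m+tw_{m-1})$ satisfies $|\rho|\le t$.

Split the shift channel into the $m+2$ summands of (S.13). Call the channel of $\widetilde H$ the *local channel*, and number the others $0,\dots,m$. *Link $e$* consists of the $e$th of them together with covariance channel $e$, if $e<m$.

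Under the minus sign, replace $(u_{ej},\chi_{ej})$ by $(-u_{ej},-\chi_{ej})$ for all $e>m_0$. This preserves the prior and $\widetilde H$, and changes the signs of $V_e$ and $b_e$ for $e>m_0$. The two experiments now differ only in the sign of the signal in link $m_0$.

It suffices to show that, for either sign, replacing this link by pure noise costs $o(1)$ in total variation. We prove this with all $\eta_{ej}$ and $\chi_{ej}$ revealed.

Since $N\mathbb Eb_e^2\le3pkw\le3p^{1-\gamma}$ for $e\ge1$, we may assume $Nb_e^2\le p^{1-\gamma/2}$ for all $e$. Let $x=\langle V_e,V_e'\rangle$ and $x'=\langle V_{e+1},V_{e+1}'\rangle$, with $x'=1$ if $e=m$. By (S.8), the kernel of link $e$ satisfies
$$\mathsf K_e\le\exp\big[t_*\{N|xx'|+p^{1-\gamma/2}(|x|+|x'|)\}\big]\le e^{t_*\vartheta(x)+t_*\vartheta(x')}, \tag{S.14}$$
where $t_*=Cm^2t^2$ with an absolute constant $C$, and $\vartheta(x)=Nx^2+p^{1-\gamma/2}|x|$.

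**Step 3: overlaps given the local channel.** Condition on the amplitudes, the signs and the local channel. The blocks remain independent. Let $Q_e=\langle V_e,V_e'\rangle$ for two independent draws from this conditional law. Put
$$\iota=1/(m_0+1)\le\gamma/4,\qquad\psi(x)=\min(p^2x^2,N|x|).$$
We claim that, outside a set of conditioning values of probability $o(1)$,
$$P(|Q_e|>x)\le Ce^{-c_2\psi(x)}\qquad\text{for }x\ge p^{-1+\iota}, \tag{S.15}$$
where $c_2>0$ depends only on $m$.

Drop the index $e$, and regard the two frames as the first $M$ columns of a point of $SO(q)^2$. Their posterior density is proportional to $e^f$, where
$$f=a\sum_j\chi_j\eta_ju_j^\top Yv_j,\qquad a=2\lambda\sqrt{(m+2)N},$$
and $Y$ is the corresponding block of the local channel. For small $t$ we have $a\le\sqrt q/100$. Then $\|Y\|\le3\sqrt q$ with probability $1-o(1)$.

In the Frobenius metric, $SO(q)$ has Ricci curvature $(q-2)/4$ (Anderson et al., 2010, Appendix F). Along a geodesic with skew-symmetric generators $X_1,X_2$,
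$$|f''|\le a\|Y\|(\|X_1\|_F+\|X_2\|_F)^2.$$
Thus $\mathrm{Ric}-\nabla^2f\succeq q/6$ for large $p$. By Bakry and Émery (1985), the posterior satisfies a logarithmic Sobolev inequality with constant $C/q$. By Aida and Stroock (1994), this implies
$$\|F-\mathbb EF\|_l\le C\sqrt{l/q}\,\|\nabla F\|_l\qquad(l\ge2) \tag{S.16}$$
for Lipschitz $F$. The same inequality holds for two independent copies.

The posterior of the frames is invariant under $(u_j,v_j)\mapsto(-u_j,-v_j)$. Hence these vectors are centered, and (S.16) bounds their covariances by $(C/q)I$. Consequently
$$\|\mathbb ES_j\|_F^2\le C/q,\qquad\mathbb E\langle u_i,u_j'\rangle^2\le C/q,\qquad\mathbb E\langle v_i,v_j'\rangle^2\le C/q.$$

Let $\mathbf U,\mathbf W$ be the two $q\times M$ frames, so that $Q=M^{-1}\langle\mathbf U^\top\mathbf U',\mathbf W^\top\mathbf W'\rangle$. Put
$$\Lambda^2=\|\mathbf U^\top\mathbf U'\|_F^2+\|\mathbf W^\top\mathbf W'\|_F^2.$$
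Then $|\nabla Q|\le\sqrt2\Lambda/M$, the function $\Lambda$ is $\sqrt2$-Lipschitz, and $\mathbb E\Lambda^2\le CM^2/q$. Applying (S.16) first to $\Lambda$ and then to $Q$ gives
$$\|Q-\mathbb EQ\|_l\le C\Big(\frac{\sqrt l}q+\frac l{Mq}\Big). \tag{S.17}$$

It remains to bound the conditional mean $\mathbb EQ=\|\mathbb E[V\mid Y,\eta,\chi]\|_F^2$. Put $\bar S_j=\chi_jS_j$. The signs $\chi$ are independent of $(\bar S,\eta,Y)$, so
$$\mathbb E[V\mid Y,\eta,\chi]=M^{-1/2}\sum_j\chi_j\mathbb E[\bar S_j\mid Y,\eta].$$
When $\|Y\|\le3\sqrt q$, the squared norm of this matrix averages to at most $C/q$ over $\chi$. By Markov's inequality, it is at most $p^{-1+\iota}/2$ with probability $1-o(1)$. Since $Mq\ge N/(2m+2)$, (S.17) now gives (S.15).

**Step 4: decay along the chain.** Keep the conditioning of Step 3. Let $Q_e^-$ be the overlap of $V_e$ with a replica given links $0,\dots,e-1$. Expectations below also average over those links. Put $x_e=p^{-e\iota}$ and
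$$I_e=\mathbb E\big[e^{t_*\vartheta(Q_e^-)};\,|Q_e^-|>x_e\big].$$
We show by induction that $I_e=o(1)$ for $e\le m_0$. Since $Q_0^-=x_0=1$, we have $I_0=0$.

Let $e<m_0$. Given links $0,\dots,e-1$, the matrices $V_e$ and $V_{e+1}$ are independent, and $V_{e+1}$ still has the law of Step 3. Apply Lemma 3 to link $e$, and then Jensen's inequality. This gives
$$I_{e+1}^2\le\mathbb E\big[e^{2t_*\vartheta(Q_{e+1})}\mathsf K_e;\,|Q_{e+1}|>x_{e+1}\big],$$
where $\mathsf K_e$ is evaluated at the independent overlaps $Q_e^-$ and $Q_{e+1}$.

For $x_{e+1}<x\le1$, each of
$$Nx^2,\qquad Nx_ex,\qquad p^{1-\gamma/2}x,\qquad p^{1-\gamma/2}x_e$$
is at most $\psi(x)$. For the first two, use $N\le p^{2-\gamma}$ and $x_e\le\min(1,p^\iota x)$. The last two are at most $px$, and $px\le\psi(x)$ because $x\ge1/p$.

Split according to whether $|Q_e^-|\le x_e$, and use the two bounds of (S.14) in the two cases. We obtain
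$$I_{e+1}^2\le(1+I_e)\,\mathbb E\big[e^{7t_*\psi(Q_{e+1})};\,|Q_{e+1}|>x_{e+1}\big].$$
Choose $t$ so that $7t_*\le c_2/2$. Since $x_{e+1}\ge x_{m_0}=p^{-1+\iota}$, (S.15) bounds the last expectation by $C\exp(-c_2p^\iota/2)$. This completes the induction.

Moreover, $\vartheta(x_{m_0})\le p^{2\iota-\gamma}+p^{\iota-\gamma/2}\to0$. Hence $\mathbb Ee^{t_*\vartheta(Q_{m_0}^-)}\le1+o(1)$. Starting from link $m$ gives the same bound for the overlap of $V_{m_0+1}$ given links $m_0+1,\dots,m$.

The two halves of the chain are independent. Given all other observations, the mean chi-square divergence of link $m_0$ from pure noise equals $\mathbb E\mathsf K_{m_0}-1$. By (S.14), this is $o(1)$ for either sign. Together with Steps 1 and 2, this proves the proposition. ∎

### S5. The lower bounds in Theorems 1 and 3

For matrices, rotate so that $A$ is diagonal with entries $a_1\ge\dots\ge a_p\ge0$. This leaves $\mathcal P$ unchanged and makes $A$ orthogonal to all the blocks. The constant $r_0$ below is chosen large after $t$ and $c_1$.

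**Theorem 1 for $r\ge r_0$.** Let $V_0$ be the normalized best rank-$\lfloor r/2\rfloor$ approximation of $A$, so that $\langle A,V_0\rangle\ge\|A\|_{(r)}/2$. Take $\lambda=t\sqrt{p/N}$ and the two priors $\Theta_0=\pm(H-\beta V_0)$.

The expected number of nonzero amplitudes in $H$ is at most $2mMkw=2mc_1r$. Thus, with probability at least $1-4mc_1$, we have $\operatorname{rank}\Theta_0\le r$ and $\|\Theta_0\|_F\le4\lambda\sqrt r=o(1)$. Furthermore,
$$\mathbb E\beta=t\lambda\sqrt Mw_1\asymp\frac{pr}{Nk},\qquad\frac{\operatorname{Var}\beta}{(\mathbb E\beta)^2}\le\frac{3kw}{Mw_1^2}\le\frac{Ck^2}r. \tag{S.18}$$
Hence $\beta\ge\mathbb E\beta/2$ with probability as close to one as desired, once $r_0$ is large.

Since $\langle A,\Theta_0\rangle=\mp\beta\langle A,V_0\rangle$, the claim follows from Proposition 2 with $b_0=0$, Lemma 2, (S.6) and (S.7).

**Theorem 1 for $r<r_0$, and Theorem 3.** Here we adapt the construction of Cai and Guo (2017). Take $\lambda=t\sqrt{p/N}$.

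In the matrix case, let $V_0=e_1e_1^\top$ and $H=\lambda uv^\top$, with $u,v$ uniform unit vectors for block 1. In the tensor case, let $V_0=A/\|A\|_F$ and
$$H=\lambda\sum_{j\le r/2}u_j^{(1)}\circ\dots\circ u_j^{(K)},$$
where $\circ$ is the outer product. The frames are independent and uniform in the orthogonal complements of the mode spaces of $A$. In both cases put
$$\Gamma=I+V_0\otimes H+H\otimes V_0,\qquad\Theta_0=\frac{H-\|H\|_F^2V_0}{1-\|H\|_F^2}.$$
Then $B=H$. For small $t$, the law belongs to $\mathcal P$ and $\Delta_A\le-c\|H\|_F^2\langle A,V_0\rangle$, which has the required order.

We compare this prior with $H=0$. By Lemma 2 with one covariance channel and (S.8), the kernel is at most $\exp(12t^2p|X|)$, where $X=\langle H,H'\rangle/\lambda^2$. It suffices to prove $\mathbb Ee^{\pm cpX}\le C$ with $c,C$ free of $t$. Jensen's inequality then makes the chi-square divergence arbitrarily small as $t\to0$, and (S.6) applies.

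For matrices this is (S.12). For tensors, fix the primed frames and write
$$X=\sum_iX_i,\qquad X_i=\sum_j\prod_{l=1}^K\langle u_i^{(l)},u_j'^{(l)}\rangle.$$
Given the other columns, the $u_i^{(l)}$ are independent and sub-Gaussian with variance proxy $2/p$. Integrating over the first three modes in turn gives, conditionally,
$$\mathbb Ee^{\pm cpX_i}\le\mathbb E\exp\Big(c^2p\sum_j\langle u_i^{(2)},u_j'^{(2)}\rangle^2\langle u_i^{(3)},u_j'^{(3)}\rangle^2\Big)\le\mathbb E\exp\Big(4c^2\sum_j\langle u_i^{(3)},u_j'^{(3)}\rangle^2\Big)\le1+\frac{Cr}p.$$
Successive conditioning yields $\mathbb Ee^{\pm cpX}\le(1+Cr/p)^r\le C$, because $r^2\le p$. ∎

### S6. The lower bound in Theorem 2

Theorem 1 supplies the term containing $\|A\|_{(r)}$. With $A$ diagonal as above, let $\bar a_s=(a_1+\dots+a_s)/s$. We have
$$\|A\|_F^2\le C\sum_{s\le q}a_s^2\le C\log p\,\max_{s\le q}s\bar a_s^2.$$
It therefore suffices to prove, for each $s\le q$, that
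$$\mathcal L(A;\mathcal P)\ge c\,\frac r{\log r}\,\bar a_s\sqrt{s/N}. \tag{S.19}$$

Let $u$ be uniform on $\{\pm s^{-1/2}\}^s$, placed in the first $s$ coordinates, and put $\lambda_0=t\sqrt{s/N}$. Then $\langle A,uu^\top\rangle=\bar a_s$, and independent copies satisfy $\mathbb E\exp(s\langle u,u'\rangle^2/4)\le\sqrt2$.

For $r<r_0$, take $\Gamma=I$ and compare $\Theta_0=-\lambda_0uu^\top$ with zero. The kernel is $\exp(4t^2s\langle u,u'\rangle^2)$, so (S.19) follows for small $t$.

For $r\ge r_0$, use the hidden chain with $V_0=I_s/\sqrt s$. Let $\mu$ be the measure of Lemma 4(b), let $\check\mu$ be its reflection, and put $\nu=c_1r/k$. For $|x|\le1$, define
$$\Xi_x=\lambda_0\sum_i\zeta_iu_iu_i^\top.$$
Here the $\zeta_i$ form a Poisson process of intensity $\nu\{(1+x)\mu+(1-x)\check\mu\}/2$, and the $u_i$ are independent copies of $u$. Then $\mathbb E\Xi_x=x\beta_0V_0$, with $\beta_0=t\nu/\sqrt N$.

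Since $p/\sqrt N\to\infty$, (S.18) allows us to choose $\lambda\le t\sqrt{p/N}$ so that $\mathbb E\beta=\beta_0/2$. The relative variance in (S.18) does not depend on $\lambda$. Thus $\beta\in[\beta_0/4,\beta_0]$ with probability close to one. On this event take $x=-\beta/\beta_0$, and otherwise take $x=0$. Our two priors are
$$\Theta_0=\pm(H+\Xi_x).$$

**Membership and separation.** The expected number of Poisson points is at most $c_1r$, and $\mathbb E\|\Xi_x\|_F^2\le\beta_0^2+c_1r\lambda_0^2=o(1)$. Hence the priors give mass close to one to $\mathcal P$.

Also $\langle A,H+\Xi_x\rangle=\lambda_0\bar a_s\sum_i\zeta_i$. Given $x\le-1/4$, the sum has mean at most $-\nu/4$ and variance at most $\nu k$. For large $r_0$, it is below $-\nu/8$ with probability close to one. This is the separation required in (S.19).

**Indistinguishability.** Condition on the chain and on $H$. Let $\phi$ be the standard Gaussian density, and put
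$$X_u=2\sqrt N\lambda_0\Gamma uu^\top=2t(\sqrt s\,uu^\top+tV_1).$$
For small $t$, we have $\mathbb E\langle X_u,X_{u'}\rangle^l\le l!\,4^{-l}$ for all $l\ge1$.

Consider the density of $2\sqrt N\Gamma(\Xi_x-\mathbb E\Xi_x)+G$. By the compound Poisson formula, its derivative in $x$ is a probability measure convolved with
$$\frac\nu2\int\mathbb E_u\big[\phi(\cdot-\zeta X_u)-\phi+\zeta\langle X_u,\nabla\phi\rangle\big](\mu-\check\mu)(\mathrm d\zeta).$$
In the Hermite expansion of this function divided by $\phi$, only odd degrees above $k$ survive. By the Cauchy–Schwarz inequality, its $L^1$ norm is at most
$$\nu\Big\{\sum_{l>k}k^2\,\frac{\mathbb E\langle X_u,X_{u'}\rangle^l}{l!}\Big\}^{1/2}\le\nu k2^{-k}\le c_1.$$
Integrating in $x$, we may replace $\Xi_x$ by $\Xi_0+x\beta_0V_0$ at a cost of at most $c_1$ in total variation. On the event $\beta\in[\beta_0/4,\beta_0]$, this matrix is $\Xi_0-\beta V_0$.

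The matrix $\Xi_0$ is independent of the chain and has the same law as $-\Xi_0$. Up to small total variation, the two priors therefore give the same observations as $\pm(H-\beta V_0)+\Xi_0$.

Reveal $\Xi_0$ and subtract it from the signal of the shift channel. Since $\Gamma\Xi_0=\Xi_0+tb_0V_1$ with $b_0=\langle V_0,\Xi_0\rangle$, the signals that remain are the $B_\pm$ of Proposition 2. Finally, $N\mathbb Eb_0^2\le r\le p^{1-2\gamma}$, so the hypothesis of that proposition holds with probability $1-o(1)$. Proposition 2, Lemma 2 and (S.6) give (S.19). ∎
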